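# Minimax Sample Complexity of Causal Identification with Hidden Temporal Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Changes in noise variance over time can reveal a causal graph. We determine how long a trajectory this takes. Consider a linear structural equation model on $d$ variables with bounded in-degree and edge strength $\beta$. Its relative noise scales fluctuate by an amount $\gamma$ across hidden regimes, each lasting at least $n\ge1$ observations. We prove that the minimax trajectory length for exact recovery with probability $1-\delta$ is

$$
\Theta\!\left(\frac{\log(d/\delta)}{\beta^2}\left(\frac1{\gamma^2}+\frac1{n\gamma^4}\right)\right).
$$

The upper bound needs no regime labels, moments, faithfulness, eigenvalue gap or bounded condition number. The lower bound holds even for Gaussian noise with known regime boundaries. Multivariate Student's t noise therefore has the same sample complexity as Gaussian noise, uniformly over all degrees of freedom $\nu>0$. The cost of recovery is governed instead by regime length, with a transition at $n\asymp\gamma^{-2}$.

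## 1. Introduction

A single Gaussian distribution does not determine a causal Directed Acyclic Graph (DAG). If the mechanisms stay fixed while the noise variances change, the ambiguity can disappear. This is attractive in financial and other non-stationary systems. In those systems, however, regimes are short and unlabelled, many variables share a volatility pattern, and tails are heavy.

Rathod et al. (2026) asked whether the graph is statistically recoverable from such temporal heterogeneity. They estimate a covariance matrix in each regime and jointly diagonalize. For Student's t noise with $\nu>4$, they obtain a penalty $1+3/(\nu-4)$ for methods based on the sample covariance. They also find that eigenvalue crowding confines their method to small graphs. They leave open whether temporal structure, higher-order information or robust estimation can provably remove the tail penalty.

We answer this question by determining the sample complexity over all estimators. Our contributions are:

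- **An upper bound without a tail penalty** (Theorem 4.2). For in-degree at most $s$, a trajectory of length $C(s\log d+\log\frac1\delta)\,\beta^{-2}(\gamma^{-2}+n^{-1}\gamma^{-4})$ suffices, where $C$ is universal. This holds even with one observation per regime, when no regime's covariance can be estimated.
- **A matching lower bound** (Theorem 4.6). For bounded $s$, the dependence on $d,\delta,\beta,\gamma$ and $n$ is jointly optimal.
- **Guarantees without regimes** (Theorems 4.7 and 4.8). At a logarithmic cost, the estimator adapts to unknown parameters and drifting volatility. The rate for $n=1$ also extends to volatility that depends on past observations.

The method reduces each observation to the angle formed by two linear combinations of its coordinates. For a correct residual, a quadratic statistic of these angles lies near the positive real axis. A wrong causal direction rotates the statistic by an angle that does not depend on the regime, so evidence from different regimes accumulates without cancelling.

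## 2. Related Works

**Identification from changing variances.** This principle is classical in source separation (Pham and Cardoso, 2001) and econometrics (Rigobon, 2003; Lewis, 2021). Ghassami et al. (2018) and Montagna (2025) use multiple environments for causal discovery, and Kumbasar et al. (2026) use temporal dependence. Hyvärinen and Hurri (2004) and Ribot et al. (2025) allow sources with dependent variances. These works do not give minimax rates for graph recovery. The two ends of our rate have familiar asymptotic counterparts: $\gamma^2$ is the Fisher information for a rotation when variance profiles are known, and $\gamma^4$ is a squared excess kurtosis.

**Sample complexity of causal graphs.** The optimal dependence on dimension and in-degree is known for equal-variance Gaussian models (Gao et al., 2022) and for models with independent non-Gaussian noise (Oh et al., 2025, 2026). These results concern i.i.d. data, with regularity and separation parameters held fixed. We borrow sink removal from Ghoshal and Honorio (2018). Our normalized edge strength is in the spirit of Misra et al. (2020).

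**Angular statistics.** Discarding the radius of an elliptical observation goes back to Tyler (1987). Lemma 4.1 is a known property of the wrapped Cauchy law (Kent and Tyler, 1988; McCullagh, 1996).

| Work | Source of identifiability | Noise | Finite-sample result |
|---|---|---|---|
| Gao et al. (2022) | Equal variances | Sub-Gaussian | Optimal in $d,s$ |
| Oh et al. (2026) | Independent non-Gaussian noise | Sub-Gaussian | Optimal structural dependence, given margins |
| Rathod et al. (2026) | Labelled variance shifts | Student's t, $\nu>4$ | Bounds for covariance-based methods |
| **This work** | Hidden variance shifts | Includes Student's t, all $\nu>0$ | Optimal in $d,\delta,\beta,\gamma,n$ for bounded $s$ |

## 3. Preliminaries

The letters $c,C$ denote positive universal constants, and $\mathbf i=\sqrt{-1}$. For $x\in\mathbb C^N$ we write $\|x\|^2=N^{-1}\sum_t|x_t|^2$.

### 3.1 Structural Equation Model

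We observe one trajectory

$$
X_t=B^\top X_t+\epsilon_t,\qquad \epsilon_{i,t}=\sigma_{i,t}Z_{i,t},\qquad t=1,\dots,N.
$$

The $Z_{i,t}$ are independent standard normal variables, and the volatilities $\sigma_{i,t}>0$ are unknown numbers. The graph $\mathcal G$ has an edge $i\to j$ when $B_{ij}\ne0$. It is acyclic with in-degree at most $s$, where $1\le s<d$. A set of nodes is *ancestral* if it contains the parents of each of its members.

A *form* $g$ is a linear combination of the $d$ observed variables, and $g_t$ is its value at time $t$. It is *sparse* if it involves at most $2s+2$ variables. The forms $\epsilon_j=X_j-\sum_iB_{ij}X_i$ are a basis for all forms.

### 3.2 Hidden Regimes and Heavy Tails

**Assumption 3.1 (Persistence).** The times $1,\dots,N$ can be split into intervals of length at least $n$ on each of which all ratios $\sigma_{i,t}/\sigma_{j,t}$ are constant.

These intervals are the *regimes*. They are not observed. For $n=1$ the assumption is vacuous.

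Random volatilities independent of $Z$ are covered by conditioning. All our assumptions involve only ratios of volatilities, so each vector $\sigma_t$ may be multiplied by an arbitrary $R_t>0$. Taking $R_t^2=\nu/W_t$ with independent $W_t\sim\chi^2_\nu$ gives the multivariate Student's t model of Rathod et al. (2026).

### 3.3 Identifiability Conditions

Put

$$
\lambda_{ij,t}=|B_{ij}|\frac{\sigma_{i,t}}{\sigma_{j,t}},\qquad \Lambda_{i,t}=1+\sum_j\lambda_{ij,t}^2 .
$$

The edge $i\to j$ is *visible* at time $t$ if $\min(1,\lambda_{ij,t}^2)\ge\beta^2\Lambda_{i,t}$.

**Assumption 3.2 (Edge strength).** Each edge is visible at $N/2$ or more times.

When $\Lambda_{i,t}$ is bounded, this is the usual lower bound on standardized edge weights.

We compare scales by their relative difference

$$
D(a,b)=\frac{a-b}{a+b}=\tanh\Big(\tfrac12\log\frac ab\Big).
$$

Since $\tanh$ is subadditive on $[0,\infty)$, $|D|$ is a metric on $(0,\infty)$, and

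$$
|D(a/a',b/b')|\le|D(a,b)|+|D(a',b')|. \tag{1}
$$

Call $i\to j$ a *reduction edge* if there is no longer directed path from $i$ to $j$.

**Assumption 3.3 (Heterogeneity).** For every reduction edge $i\to j$ and every $a>0$,

$$
\frac1N\sum_tD(\sigma_{i,t},a\sigma_{j,t})^2\ge\gamma^2 .
$$

Appendix A shows that heterogeneity cannot be dropped on any reduction edge. Let $\mathcal M$ be the class of pairs $(B,\sigma)$ satisfying Assumptions 3.1–3.3. Throughout, $\beta,\gamma\in(0,1/8]$.

## 4. Minimax Recovery under Hidden Heterogeneity

We first record the identity on which the estimator rests.

**Lemma 4.1.** Let $r,y$ be centered and jointly Gaussian, with variances $a>0$ and $b\ge0$ and covariance $e$. Then $\phi=(y+\mathbf ir)/(y-\mathbf ir)$ satisfies

$$
\mathbb E\phi=\frac{b-a+2\mathbf ie}{a+b+2\sqrt{ab-e^2}},\qquad \mathbb E\phi^2=(\mathbb E\phi)^2 .
$$

*Proof.* The ratio $y/r$ is Cauchy with location $e/a$ and scale $\sqrt{ab-e^2}/a$. Let $f$ be holomorphic in the lower half-plane, and bounded and continuous on its closure. Poisson's formula gives $\mathbb Ef(y/r)=f\big((e-\mathbf i\sqrt{ab-e^2})/a\big)$. Apply this to $f(z)=(z+\mathbf i)/(z-\mathbf i)$ and to its square. ∎

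**The statistics.** For forms $r\neq0$ and $y$, let

$$
\phi_t(r,y)=\frac{y_t+\mathbf ir_t}{y_t-\mathbf ir_t},\qquad \zeta_t(r,y)=\mathbb E\phi_t(r,y),
$$

with $\phi_t=1$ if $r_t=y_t=0$. Cut the times into consecutive blocks of length $m$, merging any remainder into the last block. Let $\Pi_m$ be the orthogonal projection that averages a vector within blocks. Define

$$
\hat M=\frac1N\sum_t\phi_t,\qquad \hat Q=\frac1N\phi^\top\Pi_m\phi ,
$$

without complex conjugation. Define $M$ and $Q$ in the same way from $\zeta$.

A pair $(\epsilon_k,y)$ is *clean* if $y$ is sparse and has no $\epsilon_k$ component in the noise basis. For a clean pair, Lemma 4.1 gives $\zeta_t=D(\operatorname{sd}(y_t),\sigma_{k,t})$. Hence $M$ is real and $Q=\|\Pi_m\zeta\|^2\ge0$.

**The test.** Let $S$ be a set of nodes and $i\in S$. A *candidate* for $(i,P)$ is a form $r=X_i-\sum_{k\in P}b_kX_k$, where $P\subseteq S\setminus\{i\}$, $|P|\le s$, and $r_t\ne0$ for all $t$. It *passes* if, for every sparse form $y$ in the variables of $S\setminus\{i\}$,

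$$
|\operatorname{Im}\hat M|\le\eta, \tag{T1}
$$

$$
\operatorname{dist}\big(\hat Q,[0,\infty)\big)\le2\eta\sqrt m\,\big(|\hat Q|+1/m\big). \tag{T2}
$$

**Algorithm 1** (inputs $s,m,\eta$). Start with $S=\{1,\dots,d\}$ and repeat until $S$ is empty:

1. Among all $(i,P)$ having a passing candidate, choose one with $|P|$ smallest. Report failure if there is none.
2. Declare $P$ to be the parent set of $i$, and remove $i$ from $S$.

For fixed $s$, the existence of a passing candidate is a first-order sentence in boundedly many real variables. It involves polynomially many polynomials of degree $O(N)$. The algorithm therefore needs a number of arithmetic operations polynomial in $d$ and $N$ (Renegar, 1992).

**Theorem 4.2.** There are universal constants $C_0,C$ such that the following holds. Let $\delta\in(0,1)$ and

$$
L=s\log d+\log(1/\delta),\qquad m=\big\lceil\min(n,\gamma^{-2})/8\big\rceil,\qquad \eta=C_0\sqrt{L/N}.
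$$

If

$$
N\ge\frac{CL}{\beta^2}\left(\frac1{\gamma^2}+\frac1{n\gamma^4}\right), \tag{2}
$$

then for every model in $\mathcal M$, Algorithm 1 returns $\mathcal G$ with probability at least $1-\delta$.

### 4.1 Finite-Sample Analysis

The blocks need not align with the regimes. A regime meets at most two blocks that are not contained in it, and these cover at most $4(m-1)\le n/2$ of its points. Therefore

$$
\|\Pi_mz\|^2\ge\tfrac12\|z\|^2\quad\text{whenever $z$ is constant on regimes.} \tag{3}
$$

**Proposition 4.3.** Take $L,m,\eta$ as in Theorem 4.2, with $C_0$ large enough. Suppose that Assumption 3.1 holds and $\eta\sqrt m\le1/2$. With probability at least $1-\delta$,

$$
\begin{aligned}
|\hat M-M|&\le\eta&&\text{for all pairs of sparse forms},\\
|\hat Q-Q|&\le\eta\sqrt m\,(Q+1/m)&&\text{for all clean pairs}.
\end{aligned}\tag{4}
$$

Appendix B contains the proof. The rest of this subsection is deterministic. We assume (4), $\eta\sqrt m\le1/2$, and the almost sure event that all $\epsilon_{i,t}$ are nonzero.

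**Splitting a candidate.** Let $S$ be ancestral and let $r$ be a candidate for node $i$. Let $k\in S$ be either $i$ or a child of $i$, and let $a_k\ne0$ be the coefficient of $X_i$ in $\epsilon_k$. The *splitting at $k$* is

$$
a_kr=p\,\epsilon_k+q,\qquad y=\epsilon_k-a_kr=(1-p)\epsilon_k-q,
$$

where $p\in\mathbb R$ and $q$ has no $\epsilon_k$ component.

Both $q$ and $y$ are sparse, and $y$ involves only variables in $S\setminus\{i\}$. Since $\phi(a_kr,by)=\phi(r,by/a_k)$, the test covers every pair $(a_kr,by)$ with $b\in\mathbb R$. In units of $\sigma_{k,t}$, the standard deviations of $q_t$, $a_kr_t$ and $y_t$ are, respectively,

$$
\xi_t,\qquad u_t=|p+\mathbf i\xi_t|,\qquad v_t=|1-p-\mathbf i\xi_t| .
$$

Set $\tau=\beta/8$ and $\kappa=\tau^2/256$. The next lemma treats $p$ near or beyond the ends of $[0,1]$.

**Lemma 4.4.** Let $\eta<\tau/128$. The candidate fails (T1) if either of the following holds:

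- $p\le\kappa$, and $u_t\ge\tau$ at $N/8$ or more times;
- $p\ge1-\kappa$, and $v_t\ge\tau$ at $N/8$ or more times.

*Proof.* In the first case, use the pair $(a_kr,\tau y)$. Lemma 4.1 gives

$$
\operatorname{Im}\zeta_t=\frac{2\tau(p-u_t^2)}{E_t},\qquad E_t=u_t^2+\tau^2v_t^2+2\tau\xi_t .
$$

Here $\tau^2v_t^2\le E_t\le(u_t+\tau v_t)^2$ and $|1-u_t|\le v_t\le1+u_t$.

If $u_t\ge\tau$, then $E_t\le(5u_t/2)^2$ and $p\le u_t^2/256$, so $\operatorname{Im}\zeta_t\le-\tau/4$. If $\operatorname{Im}\zeta_t>0$, then $u_t^2<p\le\kappa$. In that event $E_t\ge\tau^2/2$, so $\operatorname{Im}\zeta_t\le4\kappa/\tau=\tau/64$.

Thus $\operatorname{Im}M\le-\tau/32+\tau/64<-2\eta$, and (T1) fails by (4). In the second case, the pair $(a_kr,y/\tau)$ gives the same formula with $(p,u_t)$ and $(1-p,v_t)$ exchanged. ∎

For intermediate $p$, one of the tested statistics is an exact rotation of a clean statistic.

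**Lemma 4.5.** Suppose $\kappa<p<1-\kappa$. Put $\xi_*=\sqrt{p(1-p)}$, $z_t=D(\xi_t,\xi_*)$ and $Q_0=\|\Pi_mz\|^2$. Then

$$
|z_t|\ge|D(u_t,\sqrt p)|, \tag{5}
$$

and the candidate fails (T2) whenever

$$
\beta Q_0>512\,\eta\sqrt m\,(Q_0+1/m). \tag{6}
$$

*Proof.* The ratio $u_t^2/p=(p^2+\xi_t^2)/(p^2+\xi_*^2)$ lies between $1$ and $\xi_t^2/\xi_*^2$. This proves (5).

Let $b=\sqrt{p/(1-p)}$. Expanding both sides shows that

$$
by+\mathbf ia_kr=(\mathbf i-b)(q-\mathbf i\xi_*\epsilon_k).
$$

Dividing by the complex conjugate gives, for every $t$,

$$
\phi_t(a_kr,by)=e^{\mathbf i\alpha}\,\phi_t(\epsilon_k,-q/\xi_*),\qquad e^{\mathbf i\alpha}=\frac{b-\mathbf i}{b+\mathbf i}=2p-1-2\mathbf i\xi_* .
$$

The pair $(\epsilon_k,-q/\xi_*)$ is clean and has mean vector $z$. Write $\Delta=\eta\sqrt m(Q_0+1/m)$. By (4), the statistic of $(a_kr,by)$ satisfies $|\hat Q-e^{2\mathbf i\alpha}Q_0|\le\Delta$. Also,

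$$
\operatorname{dist}\big(e^{2\mathbf i\alpha},[0,\infty)\big)\ge|\sin\alpha|=2\xi_*\ge\sqrt\kappa=\beta/128 .
$$

The left side of (T2) is therefore at least $\beta Q_0/128-\Delta$. Since $\eta\sqrt m\le1/2$, the right side is at most $3\Delta$. So (6) violates (T2). ∎

**Proof of Theorem 4.2.** We have $m\gamma^2\le1$. Condition (2) gives $\eta\le c\beta\sqrt m\,\gamma^2$, where $c$ can be made as small as needed by increasing $C$. It follows that $\eta\sqrt m\le1/2$, that $\eta<\tau/128$, and that

$$
\text{(6) holds whenever }Q_0\ge\gamma^2/16. \tag{7}
$$

We also need a variance bound. If a form $g=\sum_jw_j\epsilon_j$ has coefficient $b$ on $X_i$, then $b=w_i-\sum_jB_{ij}w_j$. Cauchy–Schwarz gives

$$
\operatorname{Var}(g_t)\ge b^2\sigma_{i,t}^2/\Lambda_{i,t}. \tag{8}
$$

Assume inductively that the current set $S$ is ancestral.

**Step 1: True residuals of sinks pass.** Let $i$ have no child in $S$, and take $r=\epsilon_i$. Every tested pair is clean, so (4) gives (T1). It also gives $Q+1/m\le2(|\hat Q|+1/m)$, and (T2) follows because $Q\ge0$.

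**Step 2: A sink cannot omit a parent.** Let $i$ have no child in $S$, and suppose that $P$ omits a parent $j$. The splitting at $i$ has $p=1$, and $q=r-\epsilon_i$ has coefficient $B_{ji}$ on $X_j$. By (8), $v_t^2\ge\lambda_{ji,t}^2/\Lambda_{j,t}\ge\beta^2$ whenever $j\to i$ is visible. The candidate fails by Lemma 4.4.

**Step 3: Every candidate for a non-sink fails.** Let $j$ be the first child of $i$ in $S$ in a topological order. Since $S$ is ancestral, $i\to j$ is a reduction edge. Consider the splittings at $i$ and at $j$, distinguished by subscripts. They satisfy

$$
\frac{u_{j,t}}{u_{i,t}}=\lambda_{ij,t},\qquad \frac{p_i^2}{u_{i,t}^2}+\frac{p_j^2}{u_{j,t}^2}\le1 . \tag{9}
$$

The inequality holds because its two terms are the squared correlations of $r_t$ with the independent variables $\epsilon_{i,t}$ and $\epsilon_{j,t}$. By (8), both $u_{i,t}$ and $u_{j,t}$ are at least $\beta$ whenever $i\to j$ is visible.

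We may assume that Lemma 4.4 applies to neither splitting. Then $p_i,p_j>\kappa$, and there are two cases.

*Case (a): $p_i,p_j<1-\kappa$.* By (1), (5) and (9),

$$
\Big|D\Big(\lambda_{ij,t},\sqrt{p_j/p_i}\Big)\Big|\le|z_{i,t}|+|z_{j,t}| .
$$

Assumption 3.3 gives $\max(\|z_i\|,\|z_j\|)\ge\gamma/2$.

*Case (b): $p_k\ge1-\kappa$ for some $k\in\{i,j\}$.* Let $l$ be the other index. Since Lemma 4.4 does not apply, $v_{k,t}<\tau$ at more than $7N/8$ times. The edge is visible at $3N/8$ or more of these. At each such time, (9) gives

$$
\frac{p_l}{u_{l,t}}\le\frac{\xi_{k,t}}{u_{k,t}}\le\frac{\tau}{1-\kappa}\le\frac\beta4\le\frac{u_{l,t}}4,
$$

so $u_{l,t}\ge2\sqrt{p_l}$. If $p_l\ge1-\kappa$, then $v_{l,t}\ge u_{l,t}-1\ge\tau$ at these times, and Lemma 4.4 would apply. Hence $p_l<1-\kappa$. By (5), $\|z_l\|^2\ge\frac38\cdot\frac19=\frac1{24}$.

In both cases some splitting has $\kappa<p<1-\kappa$ and $\|z\|^2\ge\gamma^2/4$. The vector $z$ depends only on volatility ratios, so it is constant on regimes. By (3), $Q_0\ge\gamma^2/8$. The candidate fails by (7) and Lemma 4.5.

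**Step 4: Induction.** By Step 1, a passing candidate exists. By Steps 2 and 3, the chosen node is a sink of $S$ and $P$ contains all its parents. Step 1 and the minimality of $|P|$ force $P$ to equal the parent set. Removing a sink leaves an ancestral set. ∎

### 4.2 Information-Theoretic Lower Bound for All Methods

We now show that both terms in (2) are necessary.

**Theorem 4.6.** Let $\delta\le1/100$ and $N\ge2n$. If an estimator recovers $\mathcal G$ with probability at least $1-\delta$ for every model in $\mathcal M$, then

$$
N\ge\frac{c\log(d/\delta)}{\beta^2}\left(\frac1{\gamma^2}+\frac1{n\gamma^4}\right).
$$

This holds even for $s=1$ and known regime boundaries. It holds with the same constant for multivariate Student's t noise with any fixed $\nu>0$.

The condition $N\ge2n$ only ensures that there is room for two regimes.

*Proof.* **Step 1: Two orientations of an edge.** Put $h=4\gamma\le1/2$ and $\alpha=\arctan(3\beta)$. For $a\in[0,\alpha]$, let

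$$
f_1=(\cos a,-\sin a)^\top,\qquad f_2=(\sin a,\cos a)^\top,\qquad J_a=f_1f_1^\top-f_2f_2^\top .
$$

Given signs $\omega_t\in\{\pm1\}$, let $Y_t\in\mathbb R^2$ be independent centered Gaussian vectors with precision matrices $I+h\omega_tJ_a$. We observe

$$
X_{1,t}=Y_{1,t},\qquad X_{2,t}=Y_{1,t}\sin\alpha+Y_{2,t}\cos\alpha .
$$

For $a=0$ this is a model with graph $1\to2$. For $a=\alpha$ we have $X_2=f_2^\top Y$ and $X_1=X_2\sin\alpha+(f_1^\top Y)\cos\alpha$, so the graph is $2\to1$.

In both models the standardized weight takes the two values $3\beta\big(\frac{1+h}{1-h}\big)^{\pm1/2}$. Its square lies in $[3\beta^2,1]$, so the edge is always visible. The two values are at $|D|$-distance $h$. If each sign occupies at least $N/8$ times, the average in Assumption 3.3 is therefore at least $h^2/16=\gamma^2$.

**Step 2: Independent copies.** Fix a prior on the signs. Let $P_a$ be the resulting law of the two-variable trajectory, and let $\mathcal A=\int\sqrt{dP_0\,dP_\alpha}$. Take $K=\lfloor d/2\rfloor$ independent copies with independent uniform orientations, and leave any remaining node isolated.

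By Le Cam's inequality, the Bayes error for one orientation is at least $\mathcal A^2/4$. The posterior factorizes over copies, so every estimator succeeds with probability at most $\exp(-K\mathcal A^2/4)$.

Suppose the sampled model lies in $\mathcal M$ with probability at least $1-\delta$. Then the assumed estimator succeeds with probability at least $1-2\delta\ge e^{-3\delta}$. Hence $\mathcal A^2\le36\delta/d$, and

$$
\log(1/\mathcal A)\ge c\log(d/\delta). \tag{10}
$$

The affinity $\mathcal A$ is multiplicative over independent pieces of the trajectory. Suppose a piece has Fisher information at most $\mathcal I$ for every $a$. Integrating the derivative of its root density shows that its affinity is at least $1-\alpha^2\mathcal I/8$. If $\alpha^2\mathcal I\le4$, the piece contributes at most $\alpha^2\mathcal I/4$ to $\log(1/\mathcal A)$.

**Step 3: Two long regimes.** Let $\omega_t=1$ for $t\le N/2$ and $\omega_t=-1$ afterwards. One observation has score $2h\omega_t(f_1^\top Y_t)(f_2^\top Y_t)$ and Fisher information $4h^2/(1-h^2)$. Thus $\log(1/\mathcal A)\le CN\beta^2\gamma^2$, and (10) yields

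$$
N\ge\frac{c\log(d/\delta)}{\beta^2\gamma^2}. \tag{11}
$$

This proves the theorem unless $n\gamma^2\le c_0$ for a small universal constant $c_0$. Assume that inequality from now on.

**Step 4: Many short regimes.** We use a random-sign prior, as in nonparametric testing (Ingster and Suslina, 2003). Fix $T=\lfloor N/n\rfloor$ regimes with lengths in $[n,2n)$, and give them independent uniform signs.

By (11), $T\ge8\log(d/\delta)$ if $c_0$ is small enough. By Hoeffding's inequality, each sign occurs in at least $T/4$ regimes of every copy, except with probability $de^{-T/8}\le\delta$. On this event the model lies in $\mathcal M$, so (10) applies.

For a regime of length $\ell$, put

$$
U=\sum_t\big[(f_1^\top Y_t)^2-(f_2^\top Y_t)^2\big],\qquad V=\sum_t(f_1^\top Y_t)(f_2^\top Y_t).
$$

Its density relative to the standard Gaussian law is $(1-h^2)^{\ell/2}\cosh(hU/2)$. Since $\partial_aU=-4V$, its score is $-2hV\tanh(hU/2)$.

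Given the sign, $U$ and $V$ are sums of independent terms with bounded fourth moments. The terms have mean $O(h)$ and $0$, respectively. Hence

$$
\mathcal I\le h^4\sqrt{\mathbb EU^4\,\mathbb EV^4}\le Ch^4(\ell+\ell^2h^2)\,\ell\le Cn^2\gamma^4\le1 .
$$

Summing over regimes gives $\log(1/\mathcal A)\le CNn\beta^2\gamma^4$. Together with (10), this proves the second term.

**Step 5: Heavy tails.** Student's t observations can be generated from Gaussian ones by multiplying by independent scalars. An estimator for Student's t noise thus gives a randomized estimator for Gaussian noise with the same error. ∎

### 4.3 Drifting and Self-Exciting Volatility

Exact regimes are not essential. It is enough that the heterogeneity survives averaging over blocks of length $n$.

**Theorem 4.7.** Set $L=s\log(dN)+\log(1/\delta)$ and $\eta=C_0\sqrt{L/N}$. Run Algorithm 1, requiring (T2) for every $m\in\{1,2,4,\dots\}$ with $\eta\sqrt m\le1/2$. This estimator does not use $\beta$, $\gamma$ or $n$. Under (2), it returns $\mathcal G$ with probability at least $1-\delta$ in each of the following cases.

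1. The model lies in $\mathcal M$.
2. Assumption 3.2 holds, $n\le N$ is a power of two, and for every reduction edge $i\to j$ and every $a>0$, the vector $h_t=D(\sigma_{i,t},a\sigma_{j,t})$ satisfies $N^{-1}\sum_t|(\Pi_nh)_t|\ge\gamma$.

Volatility may also respond to past observations, as it does in GARCH models.

**Theorem 4.8.** Let $(\mathcal F_t)$ be a filtration. Suppose that $\sigma_t$ is $\mathcal F_{t-1}$-measurable, and that $Z_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Suppose that, with probability at least $1-\delta$, the realized path satisfies Assumptions 3.2 and 3.3 and all ratios $\sigma_{i,t}/\sigma_{j,t}$ are at most $K$.

Set $L=s\log(dNK)+\log(1/\delta)$, $m=1$ and $\eta=C_0\sqrt{L/N}$. If $N\ge CL/(\beta^2\gamma^4)$, then Algorithm 1 returns $\mathcal G$ with probability at least $1-2\delta$.

Both theorems are proved in Appendix C.

## 5. Consequences and Examples

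**The heavy-tail penalty is avoidable.** Algorithm 1 is unchanged when each $X_t$ is multiplied by a positive scalar. Its output therefore has exactly the same law under Gaussian and multivariate Student's t noise. This includes $\nu\le4$, and even $\nu\le1$, where the noise has no mean.

**Number of regimes versus their length.** Suppose there are $T\ge2$ regimes of $n$ observations each and $s$ is bounded. The threshold for recovery is

$$
T\asymp\frac{\log(d/\delta)}{\beta^2}\left(\frac1{n\gamma^2}+\frac1{(n\gamma^2)^2}\right).
$$

Once $n\gtrsim\gamma^{-2}$, only the total number of observations matters. Below that point, halving the regime length doubles the order of the total required. The critical length does not depend on $d$.

**Neither eigenvalue gaps nor full-rank shifts are needed.** Take the chain $1\to2\to\dots\to d$ with unit weights and unit volatilities. Double the volatility of every odd node halfway through the trajectory. The variance ratios take only two values, the shift has rank $\lceil d/2\rceil$, and the covariance matrices have condition number of order $d^2$. Yet our assumptions hold with $\beta=\gamma=1/8$, so $O(\log(d/\delta))$ observations suffice, even with multivariate Cauchy noise.

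## 6. Conclusion

We determined, up to constants, the minimax sample complexity of recovering a linear DAG of bounded in-degree from hidden variance changes. In the worst case over this class, unknown regime boundaries and a shared heavy-tailed scale cost only a constant factor. Short regimes cost a factor of order $1+1/(n\gamma^2)$, and no estimator avoids it.

## 7. Limitations and Future Work

For growing in-degree, our upper and lower bounds differ by a factor of order at most $s$. We have not determined the sharp dependence on $s$. The running time is polynomial only for fixed $s$, and we give no practical implementation or experiments.

The model has instantaneous effects, no hidden confounding beyond dependence among volatilities, and centered noise that is Gaussian given its volatility. Lagged effects and skewed innovations are not covered.

## Appendix A. Justification for the Heterogeneity Assumption

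Suppose that $\sigma_{i,t}/\sigma_{j,t}$ is constant for some reduction edge $i\to j$. The standard arc-reversal argument shows that $\mathcal G$ is not identifiable.

Choose a topological order in which $j$ immediately follows $i$, and put

$$
\epsilon_j'=\epsilon_j+B_{ij}\epsilon_i,\qquad \epsilon_i'=\epsilon_i-b\,\epsilon_j',\qquad b=\frac{B_{ij}\sigma_{i,t}^2}{B_{ij}^2\sigma_{i,t}^2+\sigma_{j,t}^2}.
$$

The coefficient $b$ is nonzero and does not depend on $t$. At every time, the two new noises are independent of each other and of the remaining noises. They are the residuals of a model whose order has $i$ and $j$ exchanged. That model contains the edge $j\to i$ and gives the trajectory the same law.

## Appendix B. Proof of Proposition 4.3

We write $\|\cdot\|_{L^\ell}$ for the $\ell$-th moment norm. Besides symmetrization and Khintchine's inequality, we use three published results.

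- **Entropy.** Suppose the subgraphs of a class of real functions are defined by a fixed Boolean combination of polynomial inequalities of bounded degree in $k$ parameters. For every probability measure $\mu$, envelope $F$ and $\rho\in(0,1]$, the class has an $L^2(\mu)$-net of radius $\rho\|F\|_{L^2(\mu)}$ and size at most $(C/\rho)^{Ck}$ (Goldberg and Jerrum, 1995; van der Vaart and Wellner, 1996, Theorem 2.6.7).
- **Decoupling.** Let the $X_t$ be independent, let $(X_t')$ be an independent copy, and let the kernels $f_{tt'}$ take values in a Banach space. For $\ell\ge1$, the $L^\ell$ norm of $\sum_{t\ne t'}f_{tt'}(X_t,X_{t'})$ is at most $C$ times that of $\sum_{t\ne t'}f_{tt'}(X_t,X'_{t'})$ (de la Peña and Giné, 1999, Theorem 3.1.1).
- **Hanson–Wright.** For independent uniform sign vectors $\omega,\omega'$, a matrix $H$ and $\ell\ge1$, we have $\|\omega^\top H\omega'\|_{L^\ell}\le C(\sqrt\ell\,\|H\|_F+\ell\|H\|_{\rm op})$ (Rudelson and Vershynin, 2013).

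**Lemma B.1.** Let $(Y_x)$ be a process with continuous paths on a metric space. Suppose the space has $\rho$-nets of size at most $(A/\rho)^V$ for all $\rho\le1$, where $A\ge3$ and $V\ge1$. Suppose also that $\|Y_x-Y_{x'}\|_{L^\ell}\le C\ell\operatorname{dist}(x,x')$ for all $\ell\ge1$. Then, for $\ell\ge V\log(AV)$,

$$
\big\|\sup_x|Y_x|\big\|_{L^\ell}\le C\Big(1+\sup_x\|Y_x\|_{L^\ell}\Big).
$$

*Proof.* Take nets of radius $4^{-k}/\ell$ for $k\ge0$. The logarithm of the size of the $k$-th net is at most

$$
V\log(AV)+V\log(\ell/V)+kV\log4\le2\cdot2^k\ell .
$$

A maximum over this net therefore costs at most a factor $e^2$ in the moment norm of order $2^k\ell$. Link each point to a nearest point of the preceding net. The links at level $k$ contribute at most $C2^k\ell\cdot4^{-k}/\ell$, which is summable. The initial net contributes at most $e^2\sup_x\|Y_x\|_{L^\ell}$. ∎

**Proof of the proposition.** Fix the supports of the two forms. For clean pairs $(\epsilon_k,y)$, also fix $k$. There are at most $d^{Cs}$ such choices, and for each one the forms range over linear spaces of dimension $O(s)$.

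Take $\ell=C_1L$ with $C_1$ large. We bound the $L^\ell$ norm of each supremum below. Markov's inequality and a union bound then give (4), with failure probability at most $Cd^{Cs}e^{-\ell}\le\delta$. Taking $C_0^2\ge C_1$ ensures $\ell m\le N$.

Call a subset of $\mathbb C^N$ *small* if it lies in a $\|\cdot\|$-ball of radius $C$ about zero and has $\rho$-nets of size at most $(Cs/\rho)^{Cs}$ for all $\rho\le1$. Since $s<d$, our choice of $\ell$ meets the requirement of Lemma B.1 for small sets.

**1. Linear sums.** Consider a family of random vectors $g$ whose coordinate $g_t$ is a function of $X_t$. Suppose the family is small for every realization of the data. Symmetrization, Khintchine's inequality and Lemma B.1 give

$$
\Big\|\sup_g\Big|\frac1N\sum_t(g_t-\mathbb Eg_t)\Big|\Big\|_{L^\ell}\le C\sqrt{\ell/N}. \tag{12}
$$

The real and imaginary parts of $\phi_t$ are ratios of quadratics in the coefficients of the forms. The entropy bound thus applies to them with envelope $1$. Taking $g=\phi$ proves the first line of (4).

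Now restrict to clean pairs. Here $\zeta_t=D(\xi_t,1)$, where $\xi_t^2=\operatorname{Var}(y_t)/\sigma_{k,t}^2$ is quadratic in $y$. The entropy bound therefore also applies to the functions $t\mapsto\zeta_t$.

Put $\psi=\phi-\zeta$, and let $\Pi^\circ$ be $\Pi_m$ with its diagonal set to zero. Then

$$
\hat Q-Q=\frac1N\sum_t(\Pi_m)_{tt}\psi_t^2+\frac1N\psi^\top\Pi^\circ\psi+\frac2N\zeta^\top\Pi_m\psi . \tag{13}
$$

**2. The diagonal term.** Lemma 4.1 gives $\mathbb E\psi_t^2=0$. Since $(\Pi_m)_{tt}\le1/m$ and $|\psi_t|\le2$, the vectors $(m(\Pi_m)_{tt}\psi_t^2)_t$ form a small family. By (12), the supremum of the first term has $L^\ell$ norm at most $Cm^{-1}\sqrt{\ell/N}$.

**3. The off-diagonal term.** Decouple, and then symmetrize in each copy of the data. It remains to bound the supremum of $N^{-1}|\omega^\top H\omega'|$, where

$$
H=\operatorname{diag}(\phi)\,\Pi^\circ\operatorname{diag}(\phi')
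$$

and $\phi'$ is computed from the second copy. Condition on both copies.

We have $\|\Pi^\circ\|_{\rm op}\le1$, and every row and column of $\Pi^\circ$ has squared Euclidean length at most $1/m$. Hence $\|H\|_{\rm op}\le1$ and $\|H\|_F\le\sqrt{N/m}$. For two parameter values,

$$
\|H-\tilde H\|_F\le\sqrt{N/m}\,\big(\|\phi-\tilde\phi\|+\|\phi'-\tilde\phi'\|\big).
$$

By Hanson–Wright, the process $\sqrt{m/N}\,\omega^\top H\omega'$ satisfies the increment condition of Lemma B.1. Its individual $L^\ell$ norms are at most $C(\sqrt\ell+\ell\sqrt{m/N})\le C\sqrt\ell$. The supremum of the second term of (13) therefore has $L^\ell$ norm at most $C\sqrt{\ell/(Nm)}$.

**4. A local envelope.** We claim that, for every $R>0$, the vectors $\zeta$ with $\|\zeta\|\le R$ have an envelope $F$ with $\|F\|\le Cs^2R$. For $R\ge1$, take $F=1$.

Let $R<1$ and put $f_t=\xi_t^2-1$. The vectors $f$ lie in a linear space of dimension $O(s^2)$. Since $|\zeta_t|=|f_t|/(1+\xi_t)^2$,

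$$
\tfrac16\min(1,|f_t|)\le|\zeta_t|\le\min(1,|f_t|).
$$

The set of $f$ with $\|\zeta\|\le R$ is compact, because $\|\zeta\|\to1$ as $y\to\infty$. Choose from this set a basis $f^1,\dots,f^J$ of its span with maximal volume, that is, a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, every member of the set has coefficients in $[-1,1]$ in this basis. Thus $F_t=\sum_{j\le J}\min(1,|f^j_t|)$ is an envelope, and $\|F\|\le6JR$.

**5. The cross term.** Put $x=\sqrt m\,\Pi_m\zeta$ and $w=x/(1+\|x\|^2)$. Then $\|x\|^2=mQ$ and $\|w\|\le1/2$. We show that the deterministic vectors $w$ form a small set.

Fix $\rho\le1$ and let $R=2/(\rho\sqrt m)$. If $\|\zeta\|>R$, then (3) gives $\|x\|>1/\rho$, so $\|w\|<\rho$. By part 4 and the entropy bound, the remaining vectors $\zeta$ have a net of radius $\rho/\sqrt m$ and size at most $(Cs^2/\rho^2)^{Cs}$. The map $x\mapsto x/(1+\|x\|^2)$ is 1-Lipschitz, so the vectors $w$ form a small set.

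The products $(w_t\phi_t)_t$ are also small. To see this, first cover the vectors $w$. For each nonzero net point $\tilde w$, then cover the vectors $\phi$ in $L^2$ of the probability measure proportional to $\tilde w_t^2$.

Finally,

$$
\frac2N\zeta^\top\Pi_m\psi=2\sqrt m\,(Q+1/m)\cdot\frac1N\sum_tw_t\psi_t ,
$$

and (12) bounds the last factor uniformly.

After division by $\sqrt m\,(Q+1/m)$, each term of (13) thus has a supremum with $L^\ell$ norm at most $C\sqrt{\ell/N}$. This proves the second line of (4). ∎

## Appendix C. Extensions to Drifting and Self-Exciting Volatility

**Proof of Theorem 4.7.** Appendix B used persistence only to cover the weights $w$. Without it, cover all vectors $\zeta$ at radius $\rho/\sqrt m$ using the envelope $1$. This gives nets of size $(C\sqrt m/\rho)^{Cs}$, which the larger $L$ accommodates in Lemma B.1. After a union bound, (4) holds at all tested scales, for an arbitrary volatility array.

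In case 1, repeat the proof of Theorem 4.2, with its $m$ rounded down to a power of two.

In case 2, let $m$ be the largest power of two not exceeding $\min(n,\gamma^{-2})$. By (2), the scales $1$ and $m$ are both tested, (7) holds at scale $m$, and $\eta\le c\beta\gamma$ with $c$ as small as needed. Steps 1, 2 and 4 of the proof of Theorem 4.2 are unchanged. In Step 3, case (b) gives $\|z_l\|^2\ge1/24$, so (6) holds at scale $1$.

It remains to treat case (a). For $k\in\{i,j\}$ and $|z_{k,t}|\le1/2$,

$$
\log\frac{u_{k,t}}{\sqrt{p_k}}=\frac12\log\left(p_k+(1-p_k)\Big(\frac{1+z_{k,t}}{1-z_{k,t}}\Big)^2\right)=2(1-p_k)z_{k,t}+O(z_{k,t}^2),
$$

uniformly in $p_k\in(0,1)$. Let $h_t=D(\lambda_{ij,t},\sqrt{p_j/p_i})$. By (9),

$$
\big|h_t-(1-p_j)z_{j,t}+(1-p_i)z_{i,t}\big|\le C(z_{i,t}^2+z_{j,t}^2).
$$

This inequality also holds when some $|z_{k,t}|>1/2$, since its left side is at most $3$.

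The blocks at scale $m$ refine those at scale $n$, and block averaging contracts the $\ell^1$ norm. Therefore

$$
\gamma\le\frac1N\sum_t|(\Pi_mh)_t|\le\sum_{k\in\{i,j\}}\big(\|\Pi_mz_k\|+C\|z_k\|^2\big).
$$

For some $k$, either $\|\Pi_mz_k\|\ge\gamma/4$ or $\|z_k\|^2\ge\gamma/(4C)$. In the first event, (6) holds at scale $m$ by (7). In the second, it holds at scale $1$ because $\eta\le c\beta\gamma$. Either way the candidate fails. ∎

**Proof of Theorem 4.8.** Interpret $\zeta_t$ and all variances conditionally on $\mathcal F_{t-1}$. The argument of Section 4.1 after Proposition 4.3 is pathwise. By Lemma 4.1, $\mathbb E[\phi_t^k\mid\mathcal F_{t-1}]=\zeta_t^k$ for $k=1,2$. Since $m=1$, it suffices to show that, with probability at least $1-\delta$,

$$
\Big|\frac1N\sum_t(\phi_t^k-\zeta_t^k)\Big|\le\eta\qquad\text{for }k=1,2\text{ and all sparse pairs}. \tag{14}
$$

We omit from these sums any time at which a volatility ratio exceeds $K$. This is a predictable rule, and it omits nothing on the event in the theorem.

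Write $g=y+\mathbf ir$, so that $\phi_t=g_t/\bar g_t$. Rescale $g$ so that its coefficient vector in the noise basis has Euclidean length $1$. The normalized sparse pairs have a net of radius $\rho=1/(dNK)$ and size at most $(dNK)^{Cs}$.

If $g$ is within $\rho$ of a net point $g'$, then for $k=1,2$,

$$
|\phi_t(g)^k-\phi_t(g')^k|\le b_t(g'):=\min\big(2,\,4\rho\,|\epsilon_t|/|g_t'|\big),
$$

where $|\epsilon_t|$ is the Euclidean length. The real or the imaginary part of $g_t'$ is conditionally Gaussian with standard deviation at least $\min_i\sigma_{i,t}/\sqrt2$. Using $\min(2,x)\le\sqrt{2x}$ and Hölder's inequality, with all expectations conditional on $\mathcal F_{t-1}$,

$$
\mathbb E\,b_t(g')\le C\sqrt\rho\,\big(\mathbb E|\epsilon_t|^2\big)^{1/4}\big(\mathbb E|g'_t|^{-2/3}\big)^{3/4}\le C\sqrt{\rho K\sqrt d}\le\frac C{\sqrt N}.
$$

Apply the Azuma–Hoeffding inequality to $\phi_t(g')$, $\phi_t(g')^2$ and $b_t(g')$ at every net point, and take a union bound. The left side of (14) is then at most $C\sqrt{L/N}$ for all sparse pairs simultaneously. This proves (14) for $C_0$ large enough. ∎
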